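# TWO-STAGE RECOURSE PROBLEMS: $L^1$-MULTIPLIERS, ITERATED LOGARITHMS AND TOWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Wets proved that a bounded convex recourse problem has multipliers in $L^1$ if it is strictly feasible and has essentially complete recourse. We ask how much more is true under these hypotheses. For two stages with globally subanalytic costs, constraints and density on a bounded sample space, the gain is an iterated logarithm: each problem has multipliers in $L\log_r L$ for some $r$, where $\log_r$ is the $r$-fold logarithm. No single $r$ serves for all problems. For every $r$ there is a linear model with $3r+1$ variables, whose coefficients are small integers or independent uniform random variables, and which has no multipliers in $L\log_rL$.

With its first observation frozen, this model is an ordinary two-stage stochastic linear program. One of its optimal decisions is positive but at most the reciprocal of a tower of $r$ exponentials, and sample average approximation needs a tower number of scenarios to find its expected prices. A variant confirms the suggestion of Rockafellar and Wets that nonanticipativity makes strict feasibility necessary even for linear models.

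**1. Introduction.** Let $\xi=(\xi_1,\xi_2)$ be a random vector with distribution $\sigma$ on a Borel set $\Xi\subset R^{\nu_1}\times R^{\nu_2}$. A decision $u_1\in R^{n_1}$ is made after $\xi_1$ is seen, and a decision $u_2\in R^{n_2}$ after $\xi_2$ is seen. We allow $\nu_1=0$, meaning that the first stage is nonrandom. Conditional expectation given $\xi_1$ is written $E^1$. The problem is

**P** Minimize $E\{f_0(\xi,u(\xi))\}$ over all measurable $u(\xi)=(u_1(\xi_1),u_2(\xi))$ with $u(\xi)\in D(\xi)$ almost surely (a.s.),

where
$$D(\xi)=\{u\in U(\xi)\mid f_i(\xi,u)\le0,\ i=1,\dots,m\}.$$
Here $U(\xi)$ is closed and convex with nonempty interior. The functions $f_0(\xi,\cdot),\dots,f_m(\xi,\cdot)$ are finite, convex and lower semicontinuous on $U(\xi)$, and the data are measurable in $\xi$ as in [1]. The hypotheses of [1] are the following.

(H1) *Boundedness.* The sets $D(\xi)$ lie in one bounded set. For $u\in U(\xi)$ in any given bounded set, $|f_0|$ is majorized by a summable function of $\xi$, and $|f_1|,\dots,|f_m|$ by a constant.

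(H2) *Strict feasibility.* There are $\varepsilon>0$ and a bounded function $\tilde u(\xi)=(\tilde u_1(\xi_1),\tilde u_2(\xi))$ such that, almost surely,
$$f_i(\xi,\tilde u(\xi))\le-\varepsilon\qquad(i=1,\dots,m),\tag{1.1}$$
$$\tilde u(\xi)+\varepsilon B\subset D(\xi),\tag{1.2}$$
where $B$ is the unit ball.

(H3) *Essentially complete recourse.* Up to a null set, the projection of $D(\xi)$ on $R^{n_1}$ depends only on $\xi_1$.

Under these hypotheses, Rockafellar and Wets [1, Theorems 1 and 2] show that P has optimal solutions, and that $\bar u$ is one of them if and only if there exist $y$ and $p$ satisfying these conditions:

(a) $\bar u$ is feasible for P;

(b) $y\in L^1_m$, and $y_i\ge0$ and $y_if_i(\xi,\bar u(\xi))=0$ a.s. for each $i$;

(c) $p\in L^1_{n_1}$, $E^1p=0$, and almost surely $\bar u(\xi)$ minimizes
$$f_0(\xi,u)+\sum_i y_i(\xi)f_i(\xi,u)-p(\xi)\cdot u_1\quad\text{over }u\in U(\xi).$$

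We call such a $(y,p)$ a *multiplier pair*. The pairs do not depend on which optimal $\bar u$ is taken. The component of $p$ attached to the last stage in [1] always vanishes and has been dropped.

Our question is whether $L^1$ can be replaced by a smaller space. For arbitrary data it cannot (Theorem 4), but the examples showing this are built from a very flat function. Models met in practice are written with polynomials and simple densities. Since a summable semialgebraic function on a cube belongs to $L^q$ for some $q>1$, one might expect the same of their multipliers. This turns out to be far from true.

Put $\ell_0(\tau)=\exp_0(\tau)=\tau$ and
$$\ell_r(\tau)=\log(1+\ell_{r-1}(\tau)),\qquad \exp_r(\tau)=\exp(\exp_{r-1}(\tau)).$$
Each $\ell_r$ is concave and increasing, $\ell_r(0)=0$, and
$$\tau\le\ell_r(\exp_r(\tau))\le\tau+1\qquad\text{for }\tau\ge1.\tag{1.3}$$
For $r\ge1$, let $L\log_rL$ be the space of functions $g$ with $E\{|g|\ell_r(|g|)\}<\infty$. These spaces increase with $r$ and lie between $L^1$ and every $L^q$ with $q>1$.

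In § 2 we show that they are the right scale for two-stage problems satisfying (H1)–(H3) with globally subanalytic data and bounded $\Xi$. Every such problem has a multiplier pair in one of these spaces. Each of the spaces is too small for some linear model with independent uniform coefficients. In § 3 we treat a nonrandom first stage, smooth data, and the role of strict feasibility, and in § 4 we turn to sampling. The examples extend to any number of stages by adding idle ones. The positive result is proved for two stages only.

The $L^1$ theory began with [2] and [1]. It has been extended to equality constraints and unbounded sets [3], to Banach-valued decisions [4], and to teams [5]. For pointwise inequality constraints these extensions again give summable multipliers; see in particular [3, Example 6]. Dentcheva and Ruszczyński [6] obtain higher integrability by assuming a subregularity property of the recourse, uniformly over scenarios, which (H1)–(H3) do not supply. We know of no earlier result locating the multipliers between $L^1$ and the spaces $L^q$.

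That a random recourse coefficient near zero can cause trouble has been known since [7]. Semidefinite programs can have solutions of doubly exponential size [8], and logarithmic error bounds occur when the exponential cone is part of the data [9]. In our example the data are linear and the logarithms come from averaging. The positive result uses o-minimal geometry, surveyed for optimization in [10] and applied to expected costs in [11].

**2. Basic results.** We begin with the example. Let $t,a_1,\dots,a_r,b_1,\dots,b_r$ be independent and uniform on $(0,1)$. At the first stage $t$ is observed and $x=(x_0,\dots,x_r)$ is chosen. At the second the $a_k$ and $b_k$ are observed and $w,z\in R^r$ are chosen.

**LP$_r$** Minimize $E\{x_0+\dots+x_r+z_1+\dots+z_r\}$ subject to
$$t\le x_0\le2,\qquad 0\le x_k\le2,\tag{2.1}$$
$$a_kw_k\le x_k,\qquad x_{k-1}-w_k-z_k\le b_k,\qquad -1\le w_k\le2,\qquad 0\le z_k\le4,\tag{2.2}$$
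for $k=1,\dots,r$.

This is a linear recourse model in the sense of [1, § 3B]. The set $U(\xi)$ is the whole space, and each random variable occurs exactly once. We write $y^*$ for the multiplier of the constraint $a_rw_r\le x_r$.

THEOREM 1. *For every $r\ge1$, problem* LP$_r$ *satisfies* (H1)–(H3) *with $\varepsilon=1/4$. If $(y,p)$ is any multiplier pair for* LP$_r$, *then neither $y$ nor $p$ belongs to $L\log_rL$.*

*Proof.* Until the last step, the distribution of $t$ may be any distribution on $(0,1]$.

Condition (H1) is clear. The point with all $x_k=3/2$, $w_k=0$, $z_k=3$ leaves slack at least $1/2$ in every bound. It leaves slack at least $3/2$ in the other constraints, whose coefficient vectors have length at most $\sqrt3$. This gives (H2). Every $x$ satisfying (2.1) is completed by $w_k=0$, $z_k=2$, so (H3) holds.

Given $x$, the least feasible $z_k$ is $(x_{k-1}-b_k-x_k/a_k)_+$. Hence the first stage of an optimal solution minimizes, for almost every $t$, the function
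$$W(x)=\sum_{k=0}^rx_k+\sum_{k=1}^rF(x_{k-1},x_k)\tag{2.3}$$
subject to (2.1), where
$$F(h,v)=E\{(h-b-v/a)_+\}$$
with $a,b$ independent and uniform on $(0,1)$. The function $F$ is nondecreasing and Lipschitzian in $h$, and it vanishes for $v\ge h$. For $0<v\le h\le1$,
$$F(h,v)=\frac12\int_{v/h}^1\Big(h-\frac va\Big)^2da=\frac{h^2-v^2}2-hv\log\frac hv ,$$
and $F(h,0)=h^2/2$. For $0<v<h\le1$ we therefore have $\partial F/\partial h\ge0$ and
$$-\frac{\partial F}{\partial v}=h\log\frac hv-h+v=E\{a^{-1};\ b+v/a<h\}.\tag{2.4}$$

Let $x$ minimize $W$. Since $W$ is strictly increasing in $x_0$, we have $x_0=t$. Suppose $0<x_{k-1}\le1$. Then $x_k>0$, because $F(x_{k-1},\cdot)$ has right derivative $-\infty$ at $0$ and the other terms of $W$ are Lipschitzian in $x_k$. Also $x_k<x_{k-1}$, because $F(x_{k-1},\cdot)$ has derivative zero at every $v\ge x_{k-1}$, while the other terms increase in $x_k$ at rate at least $1$. By induction,
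$$0<x_r<\dots<x_1<x_0=t.$$

The partial derivatives of $W$ in $x_1,\dots,x_r$ must then vanish, which means that
$$x_{k-1}\log\frac{x_{k-1}}{x_k}-x_{k-1}+x_k=1+\theta_k.\tag{2.5}$$
Here $\theta_k=(\partial F/\partial h)(x_k,x_{k+1})\ge0$ for $k<r$, and $\theta_r=0$. It follows that $\log(x_{k-1}/x_k)\ge1/x_{k-1}$, so $1/x_k\ge\exp(1/x_{k-1})$. Thus
$$1/x_k\ge\exp_k(1/t)\qquad(k=0,\dots,r).\tag{2.6}$$

Now let $(y,p)$ be a multiplier pair, and consider the event
$$A=\{b_r+x_r/a_r<x_{r-1}\}.$$
On $A$, optimality forces $w_r=x_r/a_r$ and $z_r=x_{r-1}-b_r-w_r$. Both lie in $(0,1)$, so their bounds are slack. Stationarity in $z_r$ in condition (c) gives the multiplier $1$ to the constraint $x_{r-1}-w_r-z_r\le b_r$. Stationarity in $w_r$ then gives $y^*=1/a_r$ on $A$.

The bounds on $x_r$ are always slack, so the component of $p$ attached to $x_r$ is $1-y^*$. Hence $E^1y^*=1$. But (2.4) and (2.5) show that $E^1\{a_r^{-1};A\}=1$ already. Therefore
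$$y^*=a_r^{-1}1_A\ \text{ a.s.},\qquad E^1y^*=1.\tag{2.7}$$

On $A$ we have $b_r<x_{r-1}$. So for $\tau\ge1$,
$$E^1\{y^*;\ y^*\le\tau\}\le x_{r-1}\int_{1/\tau}^1\frac{da}a=x_{r-1}\log\tau .$$
Take $\tau=\exp(1/(2x_{r-1}))$ and use (2.6). We obtain
$$E^1\{y^*;\ y^*>\tau(t)\}\ge\tfrac12,\qquad\text{where }\tau(t)=\exp\big(\tfrac12\exp_{r-1}(1/t)\big).\tag{2.8}$$

By concavity and (1.3),
$$\ell_r(\tau(t))\ge\ell_{r-1}\big(\tfrac12\exp_{r-1}(1/t)\big)\ge\frac1{2t}.$$
Thus $E^1\{y^*\ell_r(y^*)\}\ge1/(4t)$, which is not summable when $t$ is uniform. Neither $y^*$ nor $1-y^*$ belongs to $L\log_rL$. ∎

We show next that, among two-stage problems with such data, nothing worse than a finite tower can occur.

Below, *subanalytic* means globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Semialgebraic sets and functions are subanalytic, and so are functions analytic on a neighborhood of a compact cube, when restricted to the cube. *Definable* means definable in the larger structure $\mathbb R_{\rm an,exp}$, which also contains $\exp$ and $\log$. Both classes are closed under first-order definitions. We use the following published facts.

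(O1) Definable sets are Borel. A definable set-valued mapping has a definable selection on its domain. In a definable family of subsets of the line, the number of connected components is bounded [12], [13].

(O2) A definable real function on a half-line is majorized near $+\infty$ by $\exp_j$ for some $j$ [13].

(O3) If $g(\lambda,\zeta)$ is subanalytic, the set of $\lambda$ for which $g(\lambda,\cdot)$ is Lebesgue integrable is subanalytic. On that set the integral is a polynomial in finitely many subanalytic functions of $\lambda$ and logarithms of positive subanalytic functions [14]. In particular it is definable.

We also need a known consequence of (O3).

(O4) If $g$ and $\rho\ge0$ are subanalytic, and $\rho$ and $g\rho$ are integrable, then $|g|^q\rho$ is integrable for some $q>1$.

To see this, apply (O3) to the function $\tau\mapsto\int_{|g|>\tau}\rho$. Subanalytic functions of one variable have Puiseux expansions at infinity. So this function is eventually zero, or else is asymptotic to $c\tau^{-\beta}(\log\tau)^k$ with $c>0$ and $k$ a nonnegative integer. Its integrability forces $\beta>1$.

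The obstacle to using these facts is that $p$ is an arbitrary measurable selection, constrained only through its conditional mean. The first lemma replaces it by a selection with finitely many parameters. The passage to successive faces is familiar from Olech's work on integrals of multifunctions [15] and from facial reduction [16].

Let $C\subset R^n$ be closed and convex, and let $\theta=(e_1,\dots,e_n,\lambda)\in(R^n)^{n+1}$. Put $C_0=C$, and let $C_i$ be the set of maximizers of $e_i\cdot\pi$ over $\pi\in C_{i-1}$. If $C_n\ne\emptyset$, let $\pi_\theta(C)$ be the point of $C_n$ nearest to $\lambda$. Otherwise $\pi_\theta(C)$ is undefined.

LEMMA 1. *Let $\Gamma$ be a measurable multifunction on a probability space, with closed convex values in $R^n$. Suppose $\Gamma$ has a summable selection $\bar p$ with $E\bar p=0$. Then for some $\theta$ the selection $\pi_\theta(\Gamma)$ is defined almost surely, is summable, and has mean zero.*

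*Proof.* Let $\pi(\lambda)$ be the point of $\Gamma$ nearest to $\lambda$. Then $|\pi(\lambda)|\le|\lambda|+|\bar p|$, and $\pi(\lambda)$ is the gradient of the convex function
$$\varphi(\lambda)=\max_{\pi\in\Gamma}\{\lambda\cdot\pi-\tfrac12|\pi|^2\}.$$
Hence $\Psi(\lambda)=E\{\varphi(\lambda)-\varphi(0)\}$ is finite, convex and differentiable, with $\nabla\Psi(\lambda)=E\pi(\lambda)$.

As $\tau\uparrow\infty$, the quotient $(\varphi(\tau e)-\varphi(0))/\tau$ increases to $\sup_{\pi\in\Gamma}e\cdot\pi$. The recession function of $\Psi$ is therefore
$$\Psi^\infty(e)=E\{\sup_{\pi\in\Gamma}e\cdot\pi\}\ge E\{e\cdot\bar p\}=0 .$$
Equality holds exactly when $\bar p$ maximizes $e\cdot\pi$ over $\Gamma$ almost surely.

Let $Z$ be the subspace of vectors $e$ such that, almost surely, $e\cdot\pi$ is constant on $\Gamma$. For $e\in Z$ we have $e\cdot\nabla\Psi\equiv E\{e\cdot\bar p\}=0$, so $\Psi$ is constant along $Z$.

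If $\Psi^\infty(e)>0$ for all $e\notin Z$, then $\Psi$ is coercive on $Z^\perp$. It attains its minimum at some $\lambda$, and $E\pi(\lambda)=0$.

Otherwise choose $e\notin Z$ with $\Psi^\infty(e)=0$, and replace $\Gamma$ by its face of maximizers of $e\cdot\pi$. This face still contains $\bar p$ almost surely, and its subspace $Z$ is strictly larger. After at most $n$ replacements the first case occurs. Take for $e_1,e_2,\dots$ the vectors used, followed by zeros. ∎

The second lemma is an elementary instance of the volume estimates of tame geometry [17].

LEMMA 2. *For a definable family of subsets of a fixed cube in $R^d$, there is a constant $K$ with this property. For every $\delta>0$, a member containing no translate of $[0,\delta]^d$ has Lebesgue measure at most $K\delta$.*

*Proof.* Let $G_0$ be such a member. Let $G_i$ consist of the points $s$ for which the segment of length $\delta$ issuing from $s$ in the $i$th coordinate direction lies in $G_{i-1}$. Then $G_d=\emptyset$.

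By (O1), a line in the $i$th direction meets $G_{i-1}$ in a number of intervals that is bounded independently of the line, the member and $\delta$. Each interval loses length at most $\delta$ in the passage to $G_i$. Apply Fubini's theorem and sum over $i$. ∎

THEOREM 2. *Suppose* P *satisfies* (H1)–(H3), *$\Xi$ is bounded, and $\sigma$ has a Lebesgue density $\rho$. Suppose also that $\Xi$, $\rho$, the graph of $U$ and the functions $f_0,\dots,f_m$ are subanalytic. Then, for some $r$, there is a multiplier pair with $y$ and $p$ in $L\log_rL$.*

*Proof.* Write $\xi=(s,\zeta)$, and set $\rho=0$ outside $\Xi$. Let
$$\alpha(\xi)=\sup_{u\in D(\xi)}|f_0(\xi,u)|,$$
with $\alpha=0$ where $D(\xi)$ is empty. This function is subanalytic and summable. By (O4), it belongs to $L^q(\sigma)$ for some $q>1$.

We first construct a definable multiplier pair. Define
$$Q(\xi,x)=\inf\{f_0(\xi,x,u_2)\mid(x,u_2)\in D(\xi)\},\qquad \Gamma(\xi,x)=\partial_xQ(\xi,x).$$
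The infimum is attained when finite. The multifunction $\Gamma$ has closed convex values and a subanalytic graph. Hence
$$\Pi(\xi,x,\theta)=\pi_\theta(\Gamma(\xi,x))$$
is a subanalytic function on a subanalytic domain.

Let $\Theta$ be the set of triples $(s,x,\theta)$ such that

- $0<\int\rho(s,\zeta)\,d\zeta<\infty$;
- $\Pi(s,\zeta,x,\theta)$ is defined for almost every $\zeta$ with respect to $\rho(s,\zeta)\,d\zeta$;
- $\Pi(s,\cdot,x,\theta)$ is summable for this measure, with integral zero.

By (O3), $\Theta$ is definable. Let $S$ be its projection on the $s$-space, a bounded definable set.

By [1] there is a triple $(\bar u,\bar y,\bar p)$ satisfying (a), (b), (c). These conditions imply that $\bar u(\xi)$ minimizes $f_0(\xi,u)-\bar p(\xi)\cdot u_1$ over $D(\xi)$. Hence $\bar p(\xi)\in\Gamma(\xi,\bar u_1(s))$ a.s. Lemma 1, applied to the conditional distribution given $s$, shows that $\xi_1\in S$ almost surely.

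Use (O1) to choose definable functions $x(s),\theta(s)$ on $S$ with $(s,x(s),\theta(s))\in\Theta$, and put
$$p(\xi)=\Pi(\xi,x(s),\theta(s)).$$
Let $u(\xi)=(x(s),u_2(\xi))$, where $u_2(\xi)$ is the point of least norm attaining $Q(\xi,x(s))$. Almost surely, $u(\xi)$ minimizes $f_0(\xi,u)-p(\xi)\cdot u_1$ over $D(\xi)$. By (H2), this convex program has Kuhn–Tucker vectors [18, Theorem 28.2]. Let $y(\xi)$ be the one of least norm. The functions $u,y,p$ are definable, hence measurable.

Where $p\ne0$, compare $u(\xi)$ with the point $\tilde u(\xi)+\varepsilon(p/|p|,0)$, which lies in $D(\xi)$ by (1.2). This gives
$$\varepsilon|p|\le2\alpha-p\cdot(\tilde u_1(s)-x(s)).$$
Since $p$ is conditionally summable with conditional mean zero,
$$\varepsilon E^1|p|\le2E^1\alpha .\tag{2.9}$$
Evaluating the function minimized in (c) at $\tilde u(\xi)$, as in [1, (2.12)], gives
$$\varepsilon\sum_iy_i\le2\alpha+|\tilde u-u|\,|p| .\tag{2.10}$$
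Thus $p$ and $y$ are summable, and $(u,y,p)$ satisfies (a), (b), (c). Since $\tilde u-u$ is bounded, (2.10) shows that it is enough to prove $p\in L\log_rL$ for some $r$.

If $\nu_1=0$, then $x$ and $\theta$ are constants and $p$ is subanalytic, so (O4) finishes the proof. Assume now that $\nu_1\ge1$. For $s\in S$ let
$$M(s,\tau)=E\{|p|\,1_{|p|>\tau}\mid\xi_1=s\}.$$
This is a quotient of two integrals of the kind in (O3), evaluated at the parameters $(s,x(s),\theta(s),\tau)$. It is therefore definable. It decreases to $0$ as $\tau\to\infty$, for every $s\in S$. Put
$$G(\delta,\tau)=\{s\in S\mid M(s,\tau)>\delta\}.$$

For fixed $\delta>0$ these bounded sets decrease to the empty set, so their Lebesgue measures tend to zero. Consequently
$$T(\delta)=\inf\{\tau\ge0\mid G(\delta,\tau)\text{ contains no translate of }[0,\delta]^{\nu_1}\}$$
is finite. The function $T$ is definable. By (O2) there is a $j$ such that $T(\delta)<\exp_j(1/\delta)$ for all small $\delta$. By Lemma 2, the set $G_\delta=G(\delta,\exp_j(1/\delta))$ then has Lebesgue measure at most $K\delta$.

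Using (2.9), we get
$$E\{|p|;\ |p|>\exp_j(1/\delta)\}\le\delta+\frac2\varepsilon\int_{\Xi\cap(G_\delta\times R^{\nu_2})}\alpha\rho\,d\xi .$$
By (O4), applied to Lebesgue measure on $\Xi$, some power of $\alpha\rho$ greater than the first is integrable. Since $\Xi$ is bounded, Hölder's inequality gives constants $K'$ and $\gamma>0$ such that
$$E\{|p|;\ |p|>\exp_j(1/\delta)\}\le K'\delta^\gamma\tag{2.11}$$
for all small $\delta$. By (1.3), the function $\ell_j(|p|)$ thus has a polynomially decreasing tail under the finite measure $|p|\,d\sigma$. Hence $\ell_{j+1}(|p|)$ is summable for that measure, and $p\in L\log_{j+1}L$. ∎

Let $\log^*\tau$ be the least $j$ with $\tau\le\exp_j(1)$. This function is eventually smaller than every $\ell_r$. Since LP$_r$ has semialgebraic data, the two theorems combine as follows.

COROLLARY. *Every problem satisfying the hypotheses of Theorem 2 has a multiplier pair with*
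$$E\{|y|\log^*|y|\}+E\{|p|\log^*|p|\}<\infty .$$
*This assertion becomes false if $\log^*$ is replaced by any one of the functions $\ell_r$, even for linear models.*

**3. Special structures.** We now examine three variations on the hypotheses of Theorem 2.

A. *A nonrandom first stage.* This is the classical two-stage format. Each problem now has multipliers with a moment beyond the first, but the tower reappears in the size of that moment. Let LP$_r(t)$ denote LP$_r$ with $t\in(0,1]$ held fixed.

THEOREM 3. *Under the hypotheses of Theorem 2 with $\nu_1=0$, there is a multiplier pair in $L^q$ for some $q>1$. On the other hand, every optimal solution and every multiplier pair of* LP$_r(t)$ *satisfy*
$$0<x_r\le\frac1{\exp_r(1)},\qquad Ey^*=1,\qquad E\{(y^*)^q\}\ge\tfrac12\exp_r(1)^{(q-1)/2}\quad\text{for all }q>1 .$$

*Proof.* In the proof of Theorem 2 we saw that $p$ is subanalytic when $\nu_1=0$. The first assertion follows from (O4) and (2.10). The others follow from (2.6), (2.7) and (2.8), because $\tau(t)\ge\exp_r(1)^{1/2}$. ∎

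The exponent in the first assertion must depend on the problem. Let $\gamma\in(0,1)$ be rational, let $a$ be uniform on $(0,1)$, and minimize $E\{x/(1-\gamma)-w\}$ subject to
$$0\le x\le1,\qquad -1\le w\le1,\qquad a^\gamma w\le x .$$
Then $x=w=0$ is optimal, and the last constraint has multiplier $a^{-\gamma}$.

B. *Smooth data.* If subanalyticity is replaced by infinite differentiability, even the gain of $\log^*$ is lost.

THEOREM 4. *Let $\psi\ge0$ be nondecreasing and unbounded on $[0,\infty)$. There is a function $\phi\in C^\infty[0,1]$ such that* LP$_1$, *with $t=\phi(s)$ and $s$ uniform on $(0,1)$, satisfies* (H1)–(H3) *and has $E\{y^*\psi(y^*)\}=\infty$ for every multiplier pair.*

*Proof.* Choose $1\ge t_0>t_1>\dots>0$ with $\psi(\exp(1/(2t_j)))\ge2^j$. Take a smooth $\phi$ with $0<\phi(s)\le t_j$ for $0<s\le2^{-j}$. For example, let $\phi(s)=\sum_{j\ge0}c_j\beta(2^js)$, where $\beta:R\to[0,1]$ is smooth and vanishes exactly on $(-\infty,1/2]$, and the $c_j>0$ decrease fast enough. By (2.8),
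$$E\{y^*\psi(y^*)\}\ge\frac12\int_0^1\psi\big(e^{1/(2\phi(s))}\big)\,ds\ge\frac12\sum_{j\ge0}2^{-j-1}2^j=\infty .\qquad∎$$

C. *Linear models without strict feasibility.* In the discussion preceding [1, Theorem 7], it is suggested that linearity does not remove the need for strict feasibility, and that nonanticipativity is the reason.

If all of $\xi$ is known before any decision is made, a random margin is enough. With bounded costs, the multipliers are then at most a constant times the reciprocal of the margin, so this reciprocal need only be summable. With nonanticipativity, no moment condition on it suffices.

THEOREM 5. *Let $\omega:(0,1)\to(0,1]$ be Borel measurable, with $\omega(a)\to0$ as $a\to0$, however slowly. There is a two-stage linear recourse model, involving a uniform random variable $a$, with the following properties.*

(i) *It satisfies* (H1), (H3) *and* (1.2), *and it satisfies* (1.1) *with $\omega(a)/4$ in place of $\varepsilon$.*

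(ii) *For each $\xi$, the linear program with $\xi$ known in advance has a Kuhn–Tucker vector whose components sum to at most $32/\omega(a)$.*

(iii) *The recourse problem has no multiplier pair.*

*Proof.* For $\tau>1$ put $\psi(\tau)=1/\sup\{\omega(a)\mid a\le1/\tau\}$, and put $\psi=0$ on $[0,1]$. Take the model of Theorem 4 for this $\psi$, and write $a=a_1$. Introduce a second-stage variable $v$, and replace $aw_1\le x_1$ by
$$-1\le v\le3,\qquad v\le x_1,\qquad \omega(a)(aw_1-v)\le0 .$$
The variable $v$ keeps the coefficients of $x$ known at the first stage, as [1, § 3B] requires. Eliminating it restores the former constraints, so the optimal $x,w,z$ are unchanged.

Property (i) follows by adjoining $v=1$ to the strictly feasible point used before. The cost ranges within $[0,8]$, so evaluating the Lagrangian at that point gives (ii).

Suppose (a), (b), (c) hold. Then $\bar u$ is optimal, since this implication needs no constraint qualification. On the event $A$, stationarity in $z_1$ and $w_1$ forces the multiplier of the last new constraint to equal $1/(a\,\omega(a))$. This multiplier is therefore at least $y^*\psi(y^*)$, with $y^*$ as in (2.7). By Theorem 4 it is not summable, a contradiction. ∎

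**4. A sampled recourse problem.** The decomposition in [1, § 3A] lets each stage be optimized separately once the expected values of the multipliers are known. A natural way to estimate these is sample average approximation: replace $\sigma$ by the empirical distribution of $n$ independent scenarios and solve the resulting linear program. In LP$_r(t)$ the expected price $Ey^*$ equals $1$. We show that a tower number of scenarios is needed before the estimate is even likely to be positive.

THEOREM 6. *Let $t=1/64$ and $n\le\exp_{r-1}(1)$. With probability at least $3/4$, every Kuhn–Tucker vector of the sample average approximation to* LP$_r(t)$ *has $y^*=0$ in all $n$ scenarios.*

*Proof.* Put $T_0=8$, $T_k=\exp(T_{k-1}/2)$ and $t_k=T_k^{-2}$. Then $t_0=t$ and $\log(1/t_k)=T_{k-1}$. By induction $T_k\ge8\exp_k(1)$. Also $\sum_k1/T_k<1/6$, since $T_1>54$ and $T_2>e^{27}$.

Denote the sampled coefficients by $a_k^i,b_k^i$, and let
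$$Z_k=\frac1n\sum_{i=1}^n\frac1{a_k^i}\,1\{a_k^i\ge t_k,\ b_k^i\le t_{k-1}\}.$$
Its expectation is $t_{k-1}\log(1/t_k)=1/T_{k-1}$. By Markov's inequality, with probability at least $5/6$ we have $Z_k<1$ for all $k<r$. Since $nt_{r-1}\le1/64$, with probability at least $63/64$ we have $b_r^i>t_{r-1}$ for all $i$. Both events occur with probability at least $3/4$, and we assume that they do.

Let $x$ be optimal for the sampled problem. It minimizes the empirical version of (2.3), so $x_0=t_0$. Suppose $1\le k<r$, $x_{k-1}\le t_{k-1}$ and $x_k>t_k$. For $v\ge t_k$, the term $(x_{k-1}-b_k^i-v/a_k^i)_+$ can be positive only if $b_k^i\le t_{k-1}$ and $a_k^i\ge t_k$. Lowering $x_k$ to $t_k$ therefore raises the average of these terms by at most $Z_k(x_k-t_k)$. It raises no other term, and it saves $x_k-t_k$ in direct cost. This contradicts optimality. By induction, $x_{r-1}\le t_{r-1}$.

It follows that $x_{r-1}<b_r^i$ in every scenario. We may then take $z_r=0$ and $w_r$ slightly negative. This gives an optimal solution at which $a_r^iw_r\le x_r$ is slack for all $i$. Complementary slackness yields $y^*=0$. ∎

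Theorem 6 concerns exact prices. It makes no claim that optimal values or nearly optimal decisions are hard to estimate.

Two questions remain. First, we have not bounded the integer $r$ of Theorem 2 in terms of the dimensions; Theorem 1 shows that such a bound must grow at least linearly in $n_1$. Second, we do not know whether Theorem 2 holds with three or more stages. The argument would then require integrating functions that are definable but no longer subanalytic, and (O3) does not apply to them.

## REFERENCES

[1] R. T. ROCKAFELLAR AND R. J-B. WETS, *The optimal recourse problem in discrete time: $L^1$-multipliers for inequality constraints*, SIAM J. Control Optim., 16 (1978), pp. 16–36.

[2] ———, *Stochastic convex programming: relatively complete recourse and induced feasibility*, SIAM J. Control Optim., 14 (1976), pp. 574–589.

[3] T. PENNANEN AND A.-P. PERKKIÖ, *Dual solutions in convex stochastic optimization*, arXiv:2205.15825.

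[4] C. GEIERSBACH AND W. WOLLNER, *Optimality conditions for convex stochastic optimization problems in Banach spaces with almost sure state constraints*, arXiv:2009.04168.

[5] I. V. EVSTIGNEEV, M. J. VANAEI AND M. V. ZHITLUKHIN, *Team problems and stochastic programming*, arXiv:2509.17222.

[6] D. DENTCHEVA AND A. RUSZCZYŃSKI, *Subregular recourse in nonlinear multistage stochastic optimization*, arXiv:2001.06924.

[7] D. W. WALKUP AND R. J-B. WETS, *Stochastic programs with recourse*, SIAM J. Appl. Math., 15 (1967), pp. 1299–1314.

[8] G. PATAKI AND A. TOUZOV, *How do exponential size solutions arise in semidefinite programming?*, SIAM J. Optim., 34 (2024).

[9] S. B. LINDSTROM, B. F. LOURENÇO AND T. K. PONG, *Error bounds, facial residual functions and applications to the exponential cone*, Math. Programming, 200 (2023).

[10] A. D. IOFFE, *An invitation to tame optimization*, SIAM J. Optim., 19 (2009), pp. 1894–1917.

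[11] J. BOLTE, T. LE AND E. PAUWELS, *Subgradient sampling for nonsmooth nonconvex minimization*, SIAM J. Optim., 33 (2023).

[12] L. VAN DEN DRIES AND C. MILLER, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

[13] ———, *On the real exponential field with restricted analytic functions*, Israel J. Math., 85 (1994), pp. 19–56.

[14] G. COMTE, J.-M. LION AND J.-P. ROLIN, *Nature log-analytique du volume des sous-analytiques*, Illinois J. Math., 44 (2000), pp. 884–888.

[15] C. OLECH, *Extremal solutions of a control system*, J. Differential Equations, 2 (1966), pp. 74–101.

[16] J. M. BORWEIN AND H. WOLKOWICZ, *Regularizing the abstract convex program*, J. Math. Anal. Appl., 83 (1981), pp. 495–530.

[17] Y. YOMDIN AND G. COMTE, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, Berlin, 2004.

[18] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
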